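\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\E{\textnormal{E}}
\def\Cov{\textnormal{cov}}
\def\CL{\mathcal{L}}
\def\CF{\mathcal{F}}
\def\Y{\mathbb{Y}}
\def\GP{\mathcal{G}a\textnormal{P}}
\def\NcGP{\textnormal{Nc}\mathcal{G}a\textnormal{P}}
\def\BM{\textnormal{BM}}
\def\dd{\mathrm{d}}

\begin{document}

\title{A Short Proof of the Transition Law of\\ Measure-Valued Autoregressive Gamma Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bassetti, Casarin, Iacopini and Peruzzi showed that a measure-valued autoregressive gamma process has noncentral gamma transitions at every lag. A shorter proof is given, for arbitrary time-varying coefficients and any locally finite base measure. The exponential test function is multiplied by a suitable constant, after which a transition acts linearly on its two parameters. The result then follows from one substitution in the definition of the process, with no nested fractions to simplify and no sum of logarithms to evaluate. The limit laws and moments of the process, and of the shot noise Cox process that it drives, are recovered as consequences, with an explicit geometric rate of convergence.
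\end{abstract}

\section{Introduction}
\label{sec:introduction}

Cox processes are a standard tool for describing events that cluster in space and persist over time. In the shot noise family \citep{Brix99,Moller03}, the random intensity is a kernel mixture over a latent random measure, which \cite{WI98} take to be a gamma random measure. \cite{BCIP}, hereafter BCIP, let this measure evolve as a \textit{measure-valued autoregressive gamma} (M-ARG) process. Their construction extends the scalar chains of \cite{Sim90} and \cite{GJ06}, and it is a discrete-time relative of the branching diffusion with immigration of \cite{EG93}.

The central theoretical result of BCIP is their Proposition 3.1, which identifies the law of the latent measure $h$ steps ahead, for every $h$. Their results on stationarity, moments and pair correlations all rest on it. It is the main theorem considered here.

This note makes two contributions. First, we simplify the proof of that result. In place of $e^{-\int f\,\dd W_s}$, we propagate
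\[
G_s(a,g)=\exp\Big(-\int\log a\,\dd H-\int\frac ga\,\dd W_s\Big),
\]
where $W_s$ is the latent measure and $H$ is the base measure. For these test functions, the definition of the process says that one step back in time replaces $(a,g)$ by $(a+c_sg,\rho_sg)$, where $c_s$ and $\rho_s$ are the scale and persistence coefficients. Hence $h$ steps produce a sum and a product, and these are the parameters of the $h$-step law.

Second, we obtain the limit laws of the latent and the observed process from a single inequality. It replaces the dominated convergence and spatial truncation arguments of BCIP and gives a rate. For completeness, we also deduce the moment formulas, using a Taylor expansion in place of L\'evy measures.

Section~\ref{sec:model} recalls the model and compares the argument with earlier ones. Section~\ref{sec:results} states the results and Section~\ref{sec:discussion} concludes. All proofs are in Appendix~\ref{sec:proofs}, beginning with that of the main result.

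\section{Gamma Random Measures in Discrete Time}
\label{sec:model}

\subsection{The Latent Process}

Let $\Theta$ be a Polish space with a fixed metric. Measures on $\Theta$ are locally finite, that is, finite on bounded sets, and we write $\mu(f)=\int f\,\dd\mu$. Let $\BM_+(\Theta)$ be the set of bounded measurable functions $f\geq0$ with bounded support. The Laplace functional of a random measure $W$ is $\CL_W(f)=\E(e^{-W(f)})$. Its values on $\BM_+(\Theta)$ determine the law of $W$, because simple functions $f$ give the Laplace transforms of the finite-dimensional distributions. This is the only external fact needed for the main result.

The definitions in this section are those of BCIP.

\begin{definition}[$\NcGP$]
\label{def:ncgp}
Let $H,M$ be measures on $\Theta$ and $c>0$. We write $W\sim\NcGP(H,M,c^{-1})$, and call $W$ a noncentral gamma random measure, if
\begin{equation}
\label{eq:ncgp}
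\CL_W(f)=\exp\Big\{-H\big(\log(1+cf)\big)-M\Big(\frac{cf}{1+cf}\Big)\Big\},\qquad f\in\BM_+(\Theta).
\end{equation}
The case $M=0$ is the gamma random measure $\GP(H,c^{-1})$.
\end{definition}

Both integrands in eq.~\eqref{eq:ncgp} are continuous and increasing in $f$. By monotone convergence, the formula therefore holds for every measurable $f:\Theta\to[0,\infty)$.

\begin{definition}[M-ARG(1)]
\label{def:marg}
Fix a measure $H$ and positive numbers $(\beta_s,c_s)_{s\geq2}$. An M-ARG(1) process is a Markov chain $(W_s)_{s\geq1}$ of random measures, with arbitrary initial law, whose transition from $W_{s-1}$ is $\NcGP(H,\beta_sW_{s-1},c_s^{-1})$.
\end{definition}

With $\rho_s=\beta_sc_s$ and $\CF_s=\sigma(W_1,\dots,W_s)$, the definition reads
\begin{equation}
\label{eq:onestep}
\E\big(e^{-W_s(f)}\mid\CF_{s-1}\big)=\exp\Big\{-H\big(\log(1+c_sf)\big)-W_{s-1}\Big(\frac{\rho_sf}{1+c_sf}\Big)\Big\}.
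\end{equation}

\begin{remark}
A Poisson random measure $V$ with mean measure $M$ satisfies
\begin{equation}
\label{eq:poisson}
\CL_V(u)=\exp\{-M(1-e^{-u})\}
\end{equation}
for measurable $u\geq0$ \citep[Theorem 3.9]{LP18}. Taking $u=\log(1+cf)$ shows that eq.~\eqref{eq:ncgp} holds when $W\mid V\sim\GP(H+V,c^{-1})$. This is the state-space construction of BCIP, and it shows that the process exists.
\end{remark}

\subsection{The Shot Noise Process}

Let $\Y$ be a second Polish space with a fixed metric and a $\sigma$-finite measure $\ell$, and let $K:\Y\times\Theta\to[0,\infty)$ be measurable. Put $K_y=K(y,\cdot)$ and $K_B=\int_BK_y\,\ell(\dd y)$.

\begin{definition}[SN-M-ARG(1)]
Given an M-ARG(1) process and positive numbers $(\kappa_t)_{t\geq1}$, the associated SN-M-ARG(1) process $(N_t)_{t\geq1}$ consists of conditionally independent Poisson random measures on $\Y$ with mean measures $\kappa_tW_t(K_y)\,\ell(\dd y)$.
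\end{definition}

Write $\bar W_t=\E(W_t(\cdot))$. In statements about $N_t$ we assume, as BCIP do, that
\begin{equation}
\label{eq:integrability}
K_B<\infty\ \text{ on }\Theta\quad\text{and}\quad(H+\bar W_1)(K_B)<\infty\qquad\text{for all bounded measurable }B\subset\Y.
\end{equation}

\subsection{Comparison with Alternative Proofs}
\label{sec:comparison}

The usual route to the law of $W_T$ given $W_t$ is to iterate eq.~\eqref{eq:onestep} as it stands. This gives the Laplace functional
\[
\exp\Big\{-H\Big(\sum_{s=t+1}^T\log(1+c_sv_s)\Big)-W_t(v_t)\Big\},\qquad v_T=f,\quad v_{s-1}=\frac{\rho_sv_s}{1+c_sv_s}.
\]
Two computations remain. The nested fractions $v_s$ must be put in closed form, and they must then be inserted in the logarithms to evaluate the sum. BCIP carry out both for two steps and obtain longer lags by repetition. In the scalar case, \citet[Proposition 7 and Remark 3]{BCP26} likewise use two coupled recursions to recover the formula of \cite{GJ06}.

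The first computation has a classical shortcut. Linear fractional maps become linear in homogeneous coordinates, and those fixing zero become affine after taking reciprocals. See \cite{Harris63}, and \cite{Alsmeyer21} for varying coefficients. This deals with the $v_s$, but the sum of logarithms is still a separate step. Another route is to embed the chain in a branching diffusion with immigration \citep{EG93,Li12}. It relies on the transition function of the diffusion, which is the continuous-time form of the result to be proved.

Our argument borrows the homogeneous coordinates $f=g/a$, and places the logarithm of the denominator inside the test function. The logarithm created by a transition then cancels the old denominator and supplies the new one, so neither computation arises. This too has a continuous-time precedent: Laplace functionals of squared Bessel processes are expressed through a power and a logarithmic derivative of one solution of a linear differential equation (\citealp{PY82}; \citealp[Chapter XI]{RY99}). The point of this note is that, for the M-ARG process, the corresponding identity is a rewriting of the definition and proves the whole result.

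\section{Transition Laws, Limits, Moments}
\label{sec:results}

\subsection{Conditional Laplace Functionals}

For $T\geq t\geq1$ define
\begin{equation}
\label{eq:coefficients}
\rho_{T|t}=\prod_{s=t+1}^T\rho_s,\qquad c_{T|t}=\sum_{s=t+1}^Tc_s\,\rho_{T|s},
\end{equation}
so that $\rho_{t|t}=1$ and $c_{t|t}=0$. For $T>t$ put $\beta_{T|t}=\rho_{T|t}/c_{T|t}$. The main result is the following statement, which is Proposition 3.1 of BCIP with $T=t+h$.

\begin{proposition}[Transition law at every lag]
\label{prop:main}
Let $(W_t)_{t\geq1}$ be an M-ARG(1) process. For all $T>t\geq1$ and $f\in\BM_+(\Theta)$,
\begin{equation}
\label{eq:main}
\E\big(e^{-W_T(f)}\mid\CF_t\big)=\exp\Big\{-H\big(\log(1+c_{T|t}f)\big)-W_t\Big(\frac{\rho_{T|t}f}{1+c_{T|t}f}\Big)\Big\}.
\end{equation}
Consequently, $W_T\mid W_t\sim\NcGP(H,\beta_{T|t}W_t,c_{T|t}^{-1})$.
\end{proposition}

Like eq.~\eqref{eq:ncgp}, the formula extends to every measurable $f:\Theta\to[0,\infty)$.

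\begin{remark}[Autoregressive representation]
If $W_t=\sum_iw_i\delta_{\theta_i}$, the right-hand side of eq.~\eqref{eq:main} splits into one factor for $H$ and one for each atom. Hence, given $W_t$, the measure $W_T$ has the law of $W^{(I)}+\sum_iw_i'\delta_{\theta_i}$, with independent terms. Here $W^{(I)}\sim\GP(H,c_{T|t}^{-1})$, and $w_i'$ is the sum of a Poisson$(\beta_{T|t}w_i)$ number of independent exponential variables of mean $c_{T|t}$. For $T=t+1$ this is the thinning representation in Proposition 2.3 of BCIP.
\end{remark}

The same test functions handle several times at once. For joint transforms in the stationary scalar case, see \cite{Sim90} and \cite{Gordy12}.

\begin{corollary}[Joint Laplace functional]
\label{cor:joint}
Let $f_{t+1},\dots,f_T\in\BM_+(\Theta)$ and define, pointwise on $\Theta$,
\[
\begin{pmatrix}a\\g\end{pmatrix}=A_{t+1}\cdots A_T\begin{pmatrix}1\\0\end{pmatrix},\qquad
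A_s=\begin{pmatrix}1&c_s\\0&\rho_s\end{pmatrix}\begin{pmatrix}1&0\\f_s&1\end{pmatrix}.
\]
Then $\E\big(\exp\{-\sum_{s=t+1}^TW_s(f_s)\}\mid\CF_t\big)=\exp\{-H(\log a)-W_t(g/a)\}$.
\end{corollary}

\subsection{Limiting and Stationary Distributions}

Consider the time-homogeneous case
\begin{equation}
\label{eq:homogeneous}
c_s=c,\quad\rho_s=\rho<1\quad(s\geq2),\qquad b=\frac{c}{1-\rho}.
\end{equation}
Let $W_\infty\sim\GP(H,b^{-1})$, and let $N_\infty$ be the Cox process with random mean measure $W_\infty(K_y)\,\ell(\dd y)$, that is, the Poisson-gamma random field of \cite{WI98}. The next statement contains Propositions 3.2 and 3.3 of BCIP and adds a rate.

\begin{proposition}[Limit laws]
\label{prop:limit}
Assume eq.~\eqref{eq:homogeneous}.
\begin{enumerate}
\item[(i)] The law of $W_\infty$ is invariant. For $t,h\geq1$ and measurable $f:\Theta\to[0,\infty)$,
\[
\big|\E\big(e^{-W_{t+h}(f)}\mid\CF_t\big)-\CL_{W_\infty}(f)\big|\leq\rho^h\,(bH+W_t)(f).
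\]
\item[(ii)] Assume also eq.~\eqref{eq:integrability} and $\kappa_t=1$ for all $t$. If $u\in\BM_+(\Y)$ vanishes outside the bounded measurable set $B$, then for $t\geq2$
\[
|\CL_{N_t}(u)-\CL_{N_\infty}(u)|\leq\rho^{t-1}(bH+\bar W_1)(K_B),
\]
which tends to zero. If $W_1\sim\GP(H,b^{-1})$, every $N_t$ has the law of $N_\infty$.
\end{enumerate}
\end{proposition}

We call the process \textit{stationary} when eq.~\eqref{eq:homogeneous} holds and $W_1\sim\GP(H,b^{-1})$.

\subsection{Moments and Pair Correlations}

Call a pair of real measurable functions $(g_1,g_2)$ on $\Theta$ \textit{admissible} if $g_1$, $g_2$ and $g_1g_2$ are integrable with respect to $H+\bar W_1$ and $\E(W_1(|g_1|)W_1(|g_2|))<\infty$. For such a pair, put
\[
C_t(g_1,g_2)=c_{t|1}^2H(g_1g_2)+2c_{t|1}\rho_{t|1}\bar W_1(g_1g_2)+\rho_{t|1}^2\Cov\big(W_1(g_1),W_1(g_2)\big).
\]
Let $Y_n$ be the complete Bell polynomials, defined by
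\[
\exp\Big(\sum_{r\geq1}x_r\frac{z^r}{r!}\Big)=\sum_{n\geq0}Y_n(x_1,\dots,x_n)\frac{z^n}{n!}.
\]
The two statements below correspond to Section 3.3 of BCIP.

\begin{proposition}[Moments of $(W_t)_t$]
\label{prop:moments}
For $t\geq1$, $h\geq0$, measurable $g:\Theta\to[0,\infty)$ and admissible $(g_1,g_2)$,
\begin{align}
\E(W_{t+h}(g)\mid\CF_t)&=c_{t+h|t}H(g)+\rho_{t+h|t}W_t(g),\label{eq:mean}\\
\Cov\big(W_t(g_1),W_{t+h}(g_2)\big)&=\rho_{t+h|t}\,C_t(g_1,g_2).\label{eq:cov}
\end{align}
In particular, $\bar W_t=c_{t|1}H+\rho_{t|1}\bar W_1$. In the stationary case, $\bar W_t=bH$, $C_t(g_1,g_2)=b^2H(g_1g_2)$, and $\E(W_t(g)^n)=Y_n(J_1,\dots,J_n)$ with $J_r=(r-1)!\,b^rH(g^r)$.
\end{proposition}

The intensity and the second-order product densities of the Cox process are
\[
\mathfrak D^{(1)}_t(y)=\kappa_t\bar W_t(K_y),\qquad
\mathfrak D^{(2)}_{t,t+h}(y_1,y_2)=\kappa_t\kappa_{t+h}\E\big(W_t(K_{y_1})W_{t+h}(K_{y_2})\big).
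\]

\begin{corollary}[Moments of $(N_t)_t$]
\label{cor:N}
Assume eq.~\eqref{eq:integrability}, and that $(K_{B_1},K_{B_2})$ is admissible for all bounded measurable $B_1,B_2\subset\Y$. For $t\geq1$, $h\geq0$, such sets, and $\ell\otimes\ell$-almost every $(y_1,y_2)$,
\begin{align*}
\mathfrak D^{(2)}_{t,t+h}(y_1,y_2)&=\mathfrak D^{(1)}_t(y_1)\mathfrak D^{(1)}_{t+h}(y_2)+\kappa_t\kappa_{t+h}\rho_{t+h|t}C_t(K_{y_1},K_{y_2}),\\
\Cov\big(N_t(B_1),N_{t+h}(B_2)\big)&=\mathbf 1_{\{h=0\}}\kappa_t\bar W_t(K_{B_1\cap B_2})+\kappa_t\kappa_{t+h}\rho_{t+h|t}C_t(K_{B_1},K_{B_2}).
\end{align*}
In the stationary case, wherever the denominators are positive,
\[
\frac{\mathfrak D^{(2)}_{t,t+h}(y_1,y_2)}{\mathfrak D^{(1)}_t(y_1)\mathfrak D^{(1)}_{t+h}(y_2)}=1+\rho^h\frac{H(K_{y_1}K_{y_2})}{H(K_{y_1})H(K_{y_2})}.
\]
In that case also $\E(N_t(B)^m)=\sum_{j=1}^mS_{m,j}\kappa_t^jY_j(J_1,\dots,J_j)$ for bounded $B$, where $J_r=(r-1)!\,b^rH(K_B^r)$ and $S_{m,j}$ denotes a Stirling number of the second kind.
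\end{corollary}

\begin{remark}
These formulas agree with Proposition 3.4 and Corollary 2 of BCIP. Their Proposition 3.5 has two misprints in the version consulted. The equal-time product density lacks the term $2\kappa_t^2c_{t|1}\rho_{t|1}\bar W_1(K_{y_1}K_{y_2})$, and in the lagged density it should be multiplied by $\kappa_{t+h}\rho_{t+h|t}/\kappa_t$ rather than $\kappa_{t+h}\rho_{t+h|t}\kappa_t$.
\end{remark}

\section{Discussion}
\label{sec:discussion}

The original proof of Proposition~\ref{prop:main} is already elementary. What is gained here is the removal of its two nonlinear computations, so that a general lag is handled as quickly as a single step. The argument also explains the coefficients in eq.~\eqref{eq:coefficients}: they form the second column of the product of the triangular matrices $\left(\begin{smallmatrix}1&c_s\\0&\rho_s\end{smallmatrix}\right)$.

Every operation in the proof is pointwise on $\Theta$. Hence eq.~\eqref{eq:main} remains valid for a chain satisfying eq.~\eqref{eq:onestep} with bounded measurable nonnegative functions $c_s(\theta)$ and $\rho_s(\theta)$. The cancellation does require the same expression $1+c_sf$ to appear in both terms of eq.~\eqref{eq:onestep}, so it does not carry over as it stands to the generalised processes of \cite{BCP26}.

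\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proofs}
\label{sec:proofs}

\subsection{The Main Result}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
For functions $a,g$ with $a-1$ and $g$ in $\BM_+(\Theta)$, put $G_s(a,g)=\exp\{-H(\log a)-W_s(g/a)\}$. The defining eq.~\eqref{eq:onestep}, applied to $g/a\in\BM_+(\Theta)$, gives
\begin{equation}
\label{eq:key}
\begin{split}
\E\big(G_s(a,g)\mid\CF_{s-1}\big)
&=\exp\Big\{-H(\log a)-H\Big(\log\frac{a+c_sg}{a}\Big)-W_{s-1}\Big(\frac{\rho_sg}{a+c_sg}\Big)\Big\}\\
&=G_{s-1}(a+c_sg,\ \rho_sg).
\end{split}
\end{equation}
Start from $G_T(1,f)=e^{-W_T(f)}$ and apply eq.~\eqref{eq:key} for $s=T,\dots,t+1$. On reaching step $s$ the second argument is $\rho_{T|s}f$, so that step adds $c_s\rho_{T|s}f$ to the first. Hence
\[
\E\big(e^{-W_T(f)}\mid\CF_t\big)=G_t(1+c_{T|t}f,\ \rho_{T|t}f),
\]
which is eq.~\eqref{eq:main}. This holds in particular for the chain started at time $t$ from any fixed measure. Since $\rho_{T|t}=\beta_{T|t}c_{T|t}$, Definition~\ref{def:ncgp} identifies the transition law.
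\end{proof}

\subsection{Its Consequences}

\begin{proof}[Proof of Corollary~\ref{cor:joint}]
We have $e^{-W_s(f_s)}G_s(a,g)=G_s(a,g+af_s)$. Starting from $G_T(1,0)=1$, apply this identity and then eq.~\eqref{eq:key}, for $s=T,\dots,t+1$. Step $s$ multiplies the column vector of arguments by $A_s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
(i) If $W_t\sim\GP(H,b^{-1})$, then eq.~\eqref{eq:ncgp} gives $\E(G_t(a,g))=\exp\{-H(\log(a+bg))\}$. As $c+b\rho=b$, it follows that
\[
\CL_{W_{t+1}}(f)=\E\big(G_t(1+cf,\rho f)\big)=\exp\{-H(\log(1+bf))\},
\]
which proves invariance. For the bound, we may assume that its right-hand side is finite. Since $c_{t+h|t}=b(1-\rho^h)$,
\[
0\leq\log(1+bf)-\log(1+c_{t+h|t}f)\leq b\rho^hf,\qquad 0\leq\frac{\rho^hf}{1+c_{t+h|t}f}\leq\rho^hf.
\]
Now use eq.~\eqref{eq:main} and the inequality $|e^{-x}-e^{-x'}|\leq|x-x'|$ for $x,x'\geq0$.

(ii) Put $f=\int_\Y(1-e^{-u(y)})K_y\,\ell(\dd y)$, so that $0\leq f\leq K_B<\infty$. By eq.~\eqref{eq:poisson} and Tonelli's theorem, $\CL_{N_t}(u)=\CL_{W_t}(f)$ for $1\leq t\leq\infty$. The bound follows by applying (i) between times $1$ and $t$ and taking expectations. The last claim follows from invariance.
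\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
Let $W\sim\NcGP(H,M,c^{-1})$, for any $M$ and $c$, and let $g\in\BM_+(\Theta)$. Expanding the integrands of eq.~\eqref{eq:ncgp} gives, for small $z\geq0$,
\[
\CL_W(zg)=\exp\Big(\sum_{r\geq1}x_r\frac{(-z)^r}{r!}\Big),\qquad x_r=c^r\big\{(r-1)!\,H(g^r)+r!\,M(g^r)\big\}.
\]
For $z>0$, the $n$th derivative of the left-hand side is $(-1)^n\E(W(g)^ne^{-zW(g)})$. Letting $z\downarrow0$ yields
\begin{equation}
\label{eq:bell}
\E(W(g)^n)=Y_n(x_1,\dots,x_n).
\end{equation}
Taking $n=1,2$ and polarising, we obtain
\begin{equation}
\label{eq:two}
\begin{split}
\E(W(g))&=c(H+M)(g),\\
\E\big(W(g_1)W(g_2)\big)&=\E(W(g_1))\,\E(W(g_2))+c^2(H+2M)(g_1g_2).
\end{split}
\end{equation}
All coefficients in eq.~\eqref{eq:bell}--\eqref{eq:two} are nonnegative, so monotone convergence extends these identities to all nonnegative measurable functions.

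By Proposition~\ref{prop:main}, they apply to the conditional laws of the chain. The first line of eq.~\eqref{eq:two} gives eq.~\eqref{eq:mean}, which is trivial for $h=0$. For eq.~\eqref{eq:cov}, bilinearity reduces us to admissible $g_1,g_2\geq0$. The second line of eq.~\eqref{eq:two} gives
\[
\Cov\big(W_t(g_1),W_t(g_2)\mid W_1\big)=c_{t|1}^2H(g_1g_2)+2c_{t|1}\rho_{t|1}W_1(g_1g_2).
\]
Adding its expectation to the covariance of the conditional means, which is $\rho_{t|1}^2\Cov(W_1(g_1),W_1(g_2))$, proves the case $h=0$. The case $h\geq1$ follows by conditioning on $\CF_t$ and using eq.~\eqref{eq:mean}. Admissibility makes all these terms finite. In the stationary case $W_t\sim\GP(H,b^{-1})$, and the remaining claims are eq.~\eqref{eq:bell}--\eqref{eq:two} with $M=0$ and $b$ in place of $c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:N}]
By Tonelli's theorem, $(K_{y_1},K_{y_2})$ is admissible for almost every $(y_1,y_2)$, and eq.~\eqref{eq:cov} gives the product density. Given the latent process, $N_t(B)$ is Poisson with mean $\kappa_tW_t(K_B)$, and the covariance of $N_t(B_1)$ and $N_{t+h}(B_2)$ is $\mathbf 1_{\{h=0\}}\kappa_tW_t(K_{B_1\cap B_2})$. The law of total covariance and eq.~\eqref{eq:cov} give the second formula. The stationary formulas follow from the last sentence of Proposition~\ref{prop:moments}, together with the fact that a Poisson variable of mean $\lambda$ has $m$th moment $\sum_{j=1}^mS_{m,j}\lambda^j$.
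\end{proof}

\end{document}
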